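# Beyond Frequency Slicing: The Price of Causality in Joint URLLC/eMBB Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 5G downlink, a slot of $M$ minislots is divided among broadband (eMBB) users in advance, and low-latency (URLLC) traffic punctures their allocations as it arrives. Anand, de Veciana and Shakkottai showed that, with convex rate losses and uniform puncturing, slicing the slot in frequency is better than slicing it in time. We show that frequency slicing can be suboptimal once puncturing depends on past demands, and we determine how far it can be improved.

We assume a bounded number of users and convex Lipschitz losses. Demands are i.i.d., with a density bounded above and below on an interval $(0,1-\delta)$ and possibly an atom at zero. The benchmark is a scheduler that sees all demands after slicing. For every such demand law, the worst-case throughput gap of the best causal scheduler is $\Theta(M^{-1/2})$ with frequency slices and $\Theta(\log^2M/M)$ with unrestricted slices. The better rate is attained by slices that widen towards the end of the slot, and $\Theta(\log M)$ steps in width are necessary and sufficient for it. For $\delta=0$ and a fixed number $K$ of steps, the worst-case gap is $M^{-1+1/(2K)}$ up to a logarithmic factor.

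## I. Introduction

A base station serving eMBB and URLLC traffic makes decisions on two time scales. At the start of a slot it gives each eMBB user a *slice* of the time-frequency plane. In each minislot it then chooses whose resources the arriving URLLC packets will puncture. A user's rate loss depends on the fraction of its slice that is punctured.

Anand, de Veciana and Shakkottai [1] formulated this problem and proved two structural results for convex losses. First, under uniform placement, a slice of constant width spanning the slot suffers no more expected loss than a time slice of equal area [1, Theorem 6]. Second, when demands have finite support and the losses are homogeneous of a common degree, knowing future demands is of no use [1, Theorem 5 and Appendix F].

Two questions remain for general convex losses. How much does a causal scheduler lose by not knowing the future? Should it still use frequency slices?

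These questions are linked. A scheduler can protect a sensitive user by keeping a narrow slice of a tolerant user as a buffer. The load that the buffer should absorb becomes known only gradually, so buffer area is more useful late in the slot. However, a wide slice is harder to fill completely, so concentrating that area also has a cost. We determine the order of the best tradeoff.

### A. Main Contributions

Throughout, losses are convex and Lipschitz and demands are i.i.d. The second and third contributions also need the density condition of Assumption 1.

**When frequency slices are optimal:** They are optimal among all slicings if placement is memoryless, and also if it is clairvoyant. A memoryless scheduler comes within $O(M^{-1/2})$ of the clairvoyant one (Theorem 1).

**Widening slices:** For any fixed number of users, we construct a causal scheduler whose gap is $O(\log^2M/M)$ (Theorem 2). The guarantee extends to the whole capacity region. If the demand law has full support, $K$ steps in width give a gap of $O(M^{-1+1/(2K)}\log M)$ for each fixed $K$.

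**Lower bounds:** For every admissible demand law we give one two-user system, independent of $M$, with the following gaps (Theorem 3). The lower bounds hold for every causal placement rule.

| Slicing | Lower bound in the example | General upper bound |
|---|---|---|
| Frequency slices | $\Omega(M^{-1/2})$ | $O(M^{-1/2})$ |
| $K$ steps, $K$ fixed | $\Omega(M^{-1+1/(2K)})$ | $O(M^{-1+1/(2K)}\log M)$ if $\delta=0$ |
| Unrestricted | $\Omega(\log^2M/M)$ | $O(\log^2M/M)$ |

These results concern orders in $M$. Our constants are large, and we make no quantitative claim for slots of a few minislots.

### B. Related Work

The model, the clairvoyant benchmark and the averaging argument behind Theorem 1 come from [1]. Later work added frequency-selective channels [2] and risk-sensitive objectives [3]. We know of no earlier bounds on the value of slice shape for causal puncturing.

The closest work in spirit is that of Freund, Hssaine and Zhao [4]. They show that balls can be balanced across bins at time $T$ by using flexibility only in the last $\Theta(\sqrt{T\log T})$ periods. The principle of postponing flexibility is thus already present in [4]. In our problem the target loads depend on the demands through a convex program, and concentrating flexibility is itself costly. A single final burst is a two-step slicing, and by Theorem 3 it can lose $\Omega(M^{-3/4})$.

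Placement under width constraints resembles the dispatch of rate-limited storage. Causal dispatch can minimize unserved energy on every sample path [5], but it can fail when devices are available at different times [6]. The term "price of causality" is used in this setting in [7].

Our analysis charges each decision with its cost in hindsight, as in the compensated coupling of Vera and Banerjee [8]. Squared-logarithmic regret also occurs in the multisecretary problem, where it is caused by gaps in the value distribution [9], [10]. Here it comes from having to fix the slices in advance.

## II. System Model

We use the model of [1], with each minislot normalized to unit bandwidth. Except in Corollary 1, the channel state is fixed. The eMBB users are $\mathcal U=\{1,\dots,n\}$. For a vector $v$ and a set $S\subseteq\mathcal U$, write $v(S)=\sum_{u\in S}v(u)$. Logarithms are natural unless a base is shown.

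**Traffic model:** Minislots are numbered *backwards*: minislot $M$ comes first and minislot $1$ comes last. The URLLC demands $D_M,\dots,D_1$ are independent copies of a variable $D\in[0,1]$ with known law and mean $\rho$.

**Assumption 1.** There are $\delta\in[0,1)$ and $\kappa\in(0,1]$ such that the law of $D$ consists of a density on $(0,1-\delta)$ with values in $[\kappa,1/\kappa]$, together with a possible atom at $0$.

We write $d=1-\delta$. This is the sharing factor of [1].

**Slicing:** Before any demand is revealed, the scheduler chooses widths $\phi_j(u)\ge0$ with $\phi_j(\mathcal U)=1$. The *area* of user $u$ is $a(u)=\sum_j\phi_j(u)$. *Frequency slices* have widths independent of $j$. *Time slices* have widths in $\{0,1\}$.

**Definition 1.** A slicing has *$K$ steps* if, for all users but at most one, the sequence $\phi_M(u),\dots,\phi_1(u)$ changes value at most $K-1$ times.

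The exceptional user takes whatever the others leave. Slicings with one step are exactly frequency slices.

**Placement:** The scheduler chooses loads $0\le x_j(u)\le\phi_j(u)$ with $x_j(\mathcal U)=D_j$. The total load is $L=\sum_jx_j$. A placement is

- *memoryless* if $x_j$ depends only on $j$ and $D_j$;
- *causal* if $x_j$ depends only on $D_M,\dots,D_j$ and independent randomness;
- *clairvoyant* if $x_j$ may depend on all the demands.

The minislot-homogeneous and minislot-dependent policies of [1, Section IV] are causal and use frequency slices.

**Loss model:** A user with peak rate $\hat r_u$ receives rate $\hat r_ua(u)[1-h_u(L(u)/a(u))]/M$, or zero if $a(u)=0$.

**Assumption 2.** Each $h_u:[0,1]\to[0,1]$ is nondecreasing, convex and $\Lambda$-Lipschitz, where $\Lambda\ge1$.

**Scheduling objective:** As in the per-slot problem of [1], we maximize a weighted sum of expected rates. Absorbing the peak rates into weights $w_u\in[0,1]$, this is

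$$V=\frac1M\Big(\sum_uw_ua(u)-\mathbb E\,\Phi(L)\Big),\qquad \Phi(L)=\sum_u\Phi_u(L(u)),$$

where $\Phi_u(z)=w_ua(u)h_u(z/a(u))$. We call $\Phi$ the *cost*. It depends on the slicing only through the areas. We extend each $\Phi_u$ to a nondecreasing, convex, $\Lambda$-Lipschitz function on $\mathbb R$.

Let $V^*$ be the supremum of $V$ over all slicings with clairvoyant placement. Let $V_\infty$ be the supremum with causal placement, and $V_K$ the supremum with causal placement and $K$ steps. Then

$$V_1\le V_2\le\dots\le V_\infty\le V^*.$$

Randomizing the slicing only averages values, so it changes none of these quantities.

## III. When Frequency Slices Are Optimal

This section needs Assumption 2 but not Assumption 1. We begin with a simple way to imitate a clairvoyant placement.

**Lemma 1.** *Fix a slicing, an index $\tau$ and a vector $y$. Let $L^*$ be the load of a clairvoyant placement of minislots $\tau,\dots,1$ that minimizes $\Phi(y+L^*)$. Some memoryless placement of these minislots has a load $L$ with*

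$$\mathbb E\,\Phi(y+L)\le\mathbb E\,\Phi(y+L^*)+\frac\Lambda2\sum_u\Big(\sum_{j\le\tau}\phi_j(u)^2\Big)^{1/2}.$$

**Theorem 1.** *Under Assumption 2, frequency slices are optimal among all slicings for memoryless placement, and also for clairvoyant placement. With memoryless placement they come within $\Lambda/(2\sqrt M)$ of $V^*$. In particular, $V^*-V_1\le\Lambda/(2\sqrt M)$.*

The proofs are in Appendix A. The recommendation of [1] therefore holds at both extremes of information. We will see that it can fail between them.

## IV. A Causal Scheduler with Widening Slices

In this section Assumptions 1 and 2 hold. Put $\ell=\log M$ and $\Gamma=600n^2/\kappa$.

### A. The eMBB scheduler

The construction uses a nonincreasing *profile* $\epsilon_1\ge\dots\ge\epsilon_M\ge0$, a switching time $\tau_0$, and margins $\gamma_j$. We consider two choices.

**Profile A:**

$$\epsilon_j=\min\Big\{\frac1{4n^2},\;3\Gamma\sqrt{\ell/2^{\lfloor\log_2j\rfloor}}\Big\},\qquad \tau_0=\lceil(12n^2\Gamma)^2\ell\rceil,\qquad\gamma_j=4n\epsilon_j.$$

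**Profile B** (for $\delta=0$ and fixed $K\ge2$): with $q=M^{1/(2K)}$,

$$\epsilon_j=2\Gamma\sqrt\ell\sum_{i=1}^{K-1}q^{-i}\,\mathbf 1\{j\le\lceil q^{2i+1}\rceil\},\qquad\tau_0=\lceil q^2\rceil,\qquad\gamma_j=0.$$

We take $M\ge3$ large enough that $\epsilon_1\le1/(4n^2)$ and $\tau_0<M$.

Start from areas $a(u)$ that are optimal for clairvoyant placement with frequency slices. Label the users so that user 1 has the largest area. Each other user fills the profile from the end of the slot, and spreads any remaining area evenly:

$$\theta_j(u)=\min\Big\{\epsilon_j,\Big(a(u)-\sum_{i<j}\epsilon_i\Big)^+\Big\},\qquad \phi_j(u)=\theta_j(u)+\frac1M\Big(a(u)-\sum_{i=1}^M\epsilon_i\Big)^+.\tag{1}$$

User 1 receives the remaining width in each minislot.

**Lemma 2.** *This is a valid slicing with areas $a(u)$. For all $j<\tau$ and $S\subseteq\mathcal U$:*

1. $|\phi_j(S)-\phi_\tau(S)|\le n\epsilon_j$;
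2. *if $\phi_\tau(S)>0$, then* $\phi_j(S)\ge\max\{\epsilon_j,\phi_\tau(S)/2\}$;
3. $\sum_{i=1}^M\big(\phi_i(S)-a(S)/M\big)^2\le n^2\|\epsilon\|^2$, *where* $\|\epsilon\|^2=\sum_i\epsilon_i^2$.

The proof is in Appendix B.

### B. The URLLC scheduler

Consider minislot $\tau$. For a *future* $(D_{\tau-1},\dots,D_1)\in[0,d]^{\tau-1}$, define

$$f(S)=\sum_{j<\tau}\min\{D_j,\phi_j(S)\}.$$

The load $L$ of any placement of this future satisfies $L(S)\le f(S)$. The next lemma is the classical optimality condition for separable convex minimization over a base polytope [11]. Appendix C gives a direct proof.

**Lemma 3.** *Suppose that $L$ minimizes $\Phi(y+L)$ over placements of a given future. There are prices $\lambda_u\in\partial\Phi_u(y(u)+L(u))\subseteq[0,\Lambda]$ such that every level set $S_t=\{u:\lambda_u\le t\}$ satisfies $L(S_t)=f(S_t)$. For such prices and any vector $L'$ with $L'(\mathcal U)=L(\mathcal U)$,*

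$$\Phi(y+L)-\Phi(y+L')\le\int_0^\Lambda\big[L'(S_t)-f(S_t)\big]\,dt.\tag{2}$$

Thus a clairvoyant scheduler punctures every level set before its complement. We will try to do this for all plausible futures at once.

For disjoint sets $P,R$, put $f(P\mid R)=f(P\cup R)-f(R)$ and

$$\alpha_j(P,R)=\min\{\phi_j(P),(d-\phi_j(R))^+\}.$$

Call a future *typical* if, for all disjoint $P,R$,

$$\big|f(P\mid R)-\mathbb Ef(P\mid R)\big|\le\Big(\ell\sum_{j<\tau}\alpha_j(P,R)^2\Big)^{1/2}.\tag{3}$$

The $j$th summand of $f(P\mid R)$ lies in $[0,\alpha_j(P,R)]$. By Hoeffding's inequality, the actual future is atypical with probability at most $2\cdot3^n/M^2$.

**Definition 2.** Let $y$ be the load placed before minislot $\tau$. A *candidate* is any level set that can arise in Lemma 3 for a typical future, with $y$ replaced by $y+x$ for some $0\le x\le\phi_\tau$.

A user is *active* if $\phi_\tau(u)>0$. Write $S^\circ$ for the active users of $S$. The key property of the slicing (1) is that the active parts of the candidates are nested, except near or beyond the peak demand.

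**Lemma 4.** *Let $\tau>\tau_0$, and let $I$ be the intersection of a nonempty family of candidates. Either $I^\circ=S^\circ$ for some member $S$ of the family, or $\phi_\tau(I)>d-\gamma_\tau$.*

The proof is in Appendix D. In each minislot $\tau>\tau_0$, the scheduler builds a priority list $\Pi$, starting from the empty list.

1. While $\phi_\tau(\Pi)<d-\gamma_\tau$, append a new active user that belongs to every candidate $S$ with $S^\circ\not\subseteq\Pi$.
2. Append the remaining users in any order.
3. Place $D_\tau$ by filling the users' widths in the order of the list.

Step 1 is always possible. If no candidate has $S^\circ\not\subseteq\Pi$, any new active user will do. Otherwise all such candidates contain $\Pi$, by construction. Either alternative of Lemma 4 then gives an active user outside $\Pi$ in their intersection.

In the last $\tau_0$ minislots, the scheduler uses the placement of Lemma 1, with $y$ equal to the load accumulated so far.

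### C. Performance

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $M\ge3$.*

*(a) If $K\ge\log_2M+3$, then*

$$V^*-V_\infty\le V^*-V_K\le C\Lambda\frac{\log^2M}M,$$

*where $C$ depends only on $n$ and $\kappa$.*

*(b) If $\delta=0$, then for every $K\ge1$,*

$$V^*-V_K\le C_K\Lambda M^{-1+1/(2K)}\log M,$$

*where $C_K$ depends only on $n$, $\kappa$ and $K$.*

Now let the channel state vary over a finite set, independently of the demands, as in [1]. Suppose that peak rates are at most 1 and that Assumption 2 holds in each state. Let $\mathcal C$ and $\mathcal C^*$ be the causal and clairvoyant capacity regions, with time sharing allowed.

**Corollary 1.** *Under Assumption 1, for every $r\in\mathcal C^*$ there is $r'\in\mathcal C$ with $\sum_u(r_u-r'_u)^+\le2C\Lambda\log^2M/M$.*

Both proofs are in Appendix E. We do not claim that the priority list can be computed efficiently.

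## V. Lower Bounds

### A. A two-user system

Given the demand law, let

$$h_1(z)=\frac{(z-\rho)^+}{1-\rho},\quad w_1=1-\rho,\qquad h_2(z)=z,\quad w_2=w:=\frac2{2+\rho}.\tag{4}$$

User 1 tolerates puncturing up to the mean load, and user 2 has a linear loss. Write

$$\psi_j=\phi_j(2),\qquad B=\sum_j\psi_j,\qquad X=\sum_j(D_j-\rho).$$

The load of user 1 exceeds its tolerance by $e=L(1)-\rho a(1)=X+\rho B-L(2)$. Substituting this and using $\mathbb EX=0$ gives $MV=(1-\rho)M-J$, where

$$J=(1-w)(1-\rho)B+\mathbb E\chi(e),\qquad\chi(e)=(1-w)e^++w(-e)^+.\tag{5}$$

The scheduler thus pays for a buffer of area $B$, and uses it to steer $e$ towards zero.

**Example.** Frequency slices can already be suboptimal for $M=2$. For ease of calculation, let $D$ be uniform on $\{0.4,0.5,0.6\}$, which lies outside Assumption 1. Since $0\le L(2)\le B$ and $X$ is symmetric,

$$J\ge B/10+\mathbb E(X-B/2)^+.$$

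The right side is minimized only at $B=0.2$. Attaining that minimum requires $L(2)$ to be the point of $[0,0.2]$ nearest to $X+0.1$. A causal scheduler achieves this by putting all of user 2 in the last minislot.

Frequency slices cannot achieve it. After a first demand of $0.5$, the required value of $L(2)$ may be either $0$ or $0.2$, but only an area of $0.1$ remains.

### B. The order of the gap

**Theorem 3.** *Fix a demand law satisfying Assumption 1 and consider the system (4). There are $c>0$ and $M_0$, depending only on the law, such that the following hold for $M\ge M_0$.*

*(a) $V^*-V_\infty\ge c\log^2M/M$.*

*(b) $V^*-V_K\ge cM^{-1+1/(2K)}$ for every $K\ge1$. In particular, frequency slices lose at least $c/\sqrt M$.*

*(c) For every $A>0$ there is $c_A>0$, independent of $M$, such that $V^*-V_K\le A\log^2M/M$ implies $K\ge c_A\log M$.*

*(d) Every causal scheduler with time slices loses at least $c/\sqrt M$.*

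The proof is in Appendix F.

**Remarks:** **(i)** Parts (a) and (c) show that Theorem 2(a) has the optimal order in both the gap and the number of steps. Part (b) shows that the exponents in Theorems 1 and 2(b) are optimal. No better placement rule can improve the order $M^{-1/2}$ within the policy classes of [1, Section IV].

**(ii)** The two logarithms have different origins. Over a polynomial range of $\tau$, a good scheduler needs buffer area of order $\sqrt{\tau\log M}$ in the last $\tau$ minislots. Concentrating the buffer costs order $\sum_j\psi_j^2$, because small demands cannot fill a wide slice. Each of order $\log M$ time scales then costs order $\log M$.

**(iii)** These are worst-case bounds. The example matches the tolerance of user 1 to the mean load. Other systems, such as those with linear losses, have no gap.

## VI. Conclusion

Under convex losses, the best slice shape depends on what the placement rule knows. Frequency slices are optimal for memoryless and for clairvoyant placement. For causal placement under Assumptions 1 and 2, widening slices reduce the worst-case gap from order $M^{-1/2}$ to order $\log^2M/M$, and no slicing does better. We have not determined the corresponding order for discrete demand laws, or whether Theorem 2(b) extends to $\delta>0$.

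## Appendix

### A. Proofs of Lemma 1 and Theorem 1

For Lemma 1, let $(x_j^*)$ be the optimal clairvoyant placement of least norm, and set $x_j=\mathbb E[x_j^*\mid D_j]$. This placement is feasible and memoryless, and $\mathbb EL=\mathbb EL^*$. The variables $x_j(u)\in[0,\phi_j(u)]$ are independent over $j$, so $\operatorname{Var}L(u)\le\frac14\sum_j\phi_j(u)^2$. By the Lipschitz property,

$$\mathbb E\,\Phi(y+L)\le\Phi(y+\mathbb EL^*)+\Lambda\sum_u\sqrt{\operatorname{Var}L(u)}.$$

Jensen's inequality completes the proof.

For Theorem 1, take any slicing with a memoryless or clairvoyant placement. Relabel the minislots by each of the $M$ cyclic shifts. The demands are i.i.d., so every shifted scheduler has the same areas and the same expected cost.

Now average the widths and loads of these $M$ schedulers. The result is feasible and has frequency slices. By convexity its expected cost is no larger. It is memoryless if the original placement was. This proves both optimality claims. The bound follows from Lemma 1 with $y=0$, $\tau=M$ and frequency slices, for which the error term is $\Lambda\sqrt M/2$. ∎

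### B. Proof of Lemma 2

Let $u\ne1$. The sequence $\theta_j(u)$ is nonincreasing in $j$, lies in $[0,\epsilon_j]$, and sums to $\min\{a(u),\sum_i\epsilon_i\}$. Hence the area of $u$ is $a(u)$, and

$$0\le\phi_j(u)-\phi_\tau(u)\le\epsilon_j\qquad(j<\tau).$$

If $\phi_\tau(u)>0$, then $a(u)>\sum_{i<\tau}\epsilon_i$, so $\theta_j(u)=\epsilon_j$ for all $j<\tau$. Also, $\phi_j(u)-a(u)/M$ equals $\theta_j(u)$ minus its average over $j$. This sequence has entries of size at most $\epsilon_1$ and Euclidean norm at most $\|\epsilon\|$.

For user 1 it follows that

$$|\phi_j(1)-a(1)/M|\le n\epsilon_1\le\frac1{4n}\le\frac{a(1)}{4M}.$$

Thus $\phi_j(1)\ge3/(4n)\ge\epsilon_j$ and $\phi_j(1)\ge\frac35\phi_\tau(1)$. This proves validity and part 2. Parts 1 and 3 follow from the triangle inequality when $1\notin S$, and by taking complements when $1\in S$. ∎

### C. Proof of Lemma 3

The feasible loads form a polytope, and $\Phi$ is finite and convex. So there is a subgradient $\lambda$ of $\Phi$ at $y+L$ such that $L$ minimizes $\langle\lambda,\cdot\rangle$ over this polytope.

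This linear problem separates over minislots. In each minislot, a minimizer loads a user only when all strictly cheaper users are full. Therefore $L(S_t)=f(S_t)$ for every $t$.

Finally, $\lambda_u=\Lambda-\int_0^\Lambda\mathbf 1\{u\in S_t\}\,dt$. Hence

$$\Phi(y+L)-\Phi(y+L')\le\langle\lambda,L-L'\rangle=\int_0^\Lambda[L'(S_t)-L(S_t)]\,dt.\qquad∎$$

### D. Proof of Lemma 4

Suppose that both alternatives fail. Choose a minimal subfamily $S^0,\dots,S^k$ whose intersection has active part $I^\circ$. Then $k\ge1$. By minimality, each $S^i$ omits an active user $u_i$ that belongs to all the others. These users are distinct, so $k<n$.

Let $S^i$ arise from a typical future with set function $f^i$, a vector $x^i$, an optimal load $L^i$, prices $\lambda^i$ and a level $t_i$. Label the sets so that $t_0$ is the smallest level. Put $I_i=S^0\cap\dots\cap S^i$, and for $1\le i\le k$ put

$$P_i=I_{i-1}\setminus S^i,\qquad Q_i=S^i\setminus I_i,\qquad T_i=f^0(P_i\mid I_i)-f^i(P_i\mid S^i).$$

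The sets $I_i,P_i,Q_i$ are disjoint, with $u_i\in P_i$ and $u_0\in Q_i$. We derive incompatible bounds on $\sum_iT_i$.

*1) An upper bound from convexity.* For $u\in P_i$ we have $\lambda^0_u\le t_0\le t_i<\lambda^i_u$. Subgradients of $\Phi_u$ are monotone, so $x^0(u)+L^0(u)\le x^i(u)+L^i(u)$. Therefore

$$L^0(P_i)\le L^i(P_i)+\phi_\tau(P_i)\le f^i(P_i\mid S^i)+\phi_\tau(P_i),$$

where the second step uses $L^i(S^i)=f^i(S^i)$. The sets $P_i$ partition $S^0\setminus I_k$, so

$$\sum_iL^0(P_i)=L^0(S^0)-L^0(I_k)\ge f^0(S^0)-f^0(I_k)=\sum_if^0(P_i\mid I_i).$$

Combining the two displays gives

$$\sum_{i=1}^kT_i\le1.\tag{6}$$

*2) A lower bound on each term.* Fix $i$. For $j\le\tau$ write

$$g_j=(d-\phi_j(I_i))^+,\qquad\alpha_j=\min\{\phi_j(P_i),g_j\},\qquad\beta_j=\min\{\phi_j(Q_i),g_j\},$$

and let $G=\sum_{j<\tau}\alpha_j\beta_j$. The lower bound on the density gives

$$\begin{aligned}
\mathbb Ef(P_i\mid I_i)-\mathbb Ef(P_i\mid S^i)
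&=\sum_{j<\tau}\int_0^{\phi_j(P_i)}\mathbb P\big(\phi_j(I_i)+z<D\le\phi_j(S^i)+z\big)\,dz\\
&\ge\kappa\sum_{j<\tau}\int_0^{\alpha_j}\min\{\beta_j,g_j-z\}\,dz\ \ge\ \frac\kappa2G.
\end{aligned}$$

The last step uses $\min\{\beta_j,g_j-z\}\ge\beta_j(1-z/\alpha_j)$ when $\alpha_j>0$. Since $\alpha_j(P_i,S^i)\le\alpha_j(P_i,I_i)=\alpha_j$, typicality (3) yields

$$T_i\ge\frac\kappa2G-2\Big(\ell\sum_{j<\tau}\alpha_j^2\Big)^{1/2}.$$

By Lemma 2(1), $\alpha_j\le\alpha_\tau+n\epsilon_j$. By Lemma 2(2), $\beta_j\ge\min\{\epsilon_j,g_j\}$. So if $\alpha_j>2\alpha_\tau$, then

$$\alpha_j\le\min\{2n\epsilon_j,g_j\}\le2n\beta_j.$$

It follows that $\sum_{j<\tau}\alpha_j^2\le4\tau\alpha_\tau^2+2nG$. Using $2\sqrt{2n\ell G}\le\kappa G/4+8n\ell/\kappa$, we obtain

$$T_i\ge\frac\kappa4G-4\alpha_\tau\sqrt{\tau\ell}-\frac{8n\ell}\kappa.\tag{7}$$

*3) Terms with $g_\tau\ge\gamma_\tau$.* We claim that there is a set $\mathcal J\subseteq\{1,\dots,\tau-1\}$ such that $\sum_{j\in\mathcal J}\epsilon_j\ge\Gamma\sqrt{\tau\ell}$ and

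$$\alpha_j\ge\max\{\epsilon_j,\alpha_\tau/2\},\qquad\beta_j\ge\epsilon_j\qquad(j\in\mathcal J).\tag{8}$$

For Profile A, take $\mathcal J=\{j:\tau/2\le j<\tau\}$. This set has at least $\tau/3$ elements. Since $\tau>\tau_0$, we have $\epsilon_\tau\ge3\Gamma\sqrt{\ell/\tau}$, which gives the required sum. On $\mathcal J$ we have $\epsilon_j\le2\epsilon_\tau$, so Lemma 2(1) gives

$$g_j\ge g_\tau-2n\epsilon_\tau\ge g_\tau/2\ge\epsilon_j.$$

Lemma 2(2) now gives (8).

For Profile B, take $\mathcal J=\{1,\dots,\tau-1\}$. Here $d=1$, so $\alpha_j=\phi_j(P_i)$ and $\beta_j=\phi_j(Q_i)$, and (8) follows from Lemma 2(2). Choose $1\le m\le K-1$ with $q^{2m}\le\tau\le q^{2m+2}$. Then

$$\sum_{j<\tau}\epsilon_j\ge2\Gamma\sqrt\ell\,q^{-m}\min\{\tau/2,q^{2m+1}\}\ge\Gamma\sqrt{\tau\ell}.$$

This proves the claim.

The claim gives $G\ge\frac12\Gamma\alpha_\tau\sqrt{\tau\ell}$. By Cauchy–Schwarz it also gives $G\ge\sum_{j\in\mathcal J}\epsilon_j^2\ge\Gamma^2\ell$. Since $\kappa\Gamma\ge64$, inequality (7) implies

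$$T_i\ge\frac\kappa8G-\frac{8n\ell}\kappa\ge\frac\kappa8\Gamma^2\ell-\frac{8n\ell}\kappa.$$

*4) The remaining terms.* The case $g_\tau<\gamma_\tau$ occurs only for Profile A. There $\alpha_\tau\le4n\epsilon_\tau\le17n\Gamma\sqrt{\ell/\tau}$, so (7) gives

$$T_i\ge-68n\Gamma\ell-8n\ell/\kappa.$$

We assumed that $\phi_\tau(I_k)=\phi_\tau(I)\le d-\gamma_\tau$, so part 3 applies to $i=k$. Hence

$$\sum_iT_i\ge\ell\Big(\frac\kappa8\Gamma^2-68n^2\Gamma-\frac{8n^2}\kappa\Big)=\ell\Big(7n^2\Gamma-\frac{8n^2}\kappa\Big)>1.$$

This contradicts (6). ∎

### E. Proofs of Theorem 2 and Corollary 1

Here $C$ denotes constants depending only on $n$ and $\kappa$. All values $V$ lie in $[0,1]$, so bounded $M$ is covered by enlarging the constants. The scheduler is measurable if ties are broken by user index: the set of $y$ for which a given set is a candidate is a projection of a $\sigma$-compact set.

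*1) The cost of reshaping.* Let $f$ and $f'$ be the set functions of the whole slot under the slicing (1) and under frequency slices with the same areas. By (2), the clairvoyant cost of the former exceeds that of the latter by at most $\Lambda\max_S|f'(S)-f(S)|$.

Fix $S$ and put $v_j=\phi_j(S)-a(S)/M$, so that $\sum_jv_j=0$. The function $z\mapsto\mathbb E\min\{D,z\}$ has derivative $\mathbb P(D>z)$, which is $1/\kappa$-Lipschitz on $[0,1]$. The first-order terms in its Taylor expansion cancel, so

$$|\mathbb E[f'(S)-f(S)]|\le\frac1{2\kappa}\sum_jv_j^2.$$

By independence, $\operatorname{Var}(f'(S)-f(S))\le\sum_jv_j^2$. Sum over $S$ and apply Lemma 2(3). The expected cost of reshaping is at most $C\Lambda(1+\|\epsilon\|^2)$.

*2) The cost of one causal decision.* Let $\Omega_\tau(y)$ be the least cost attainable from accumulated load $y$ when the actual demands $D_\tau,\dots,D_1$ are known. Let $\tau>\tau_0$, and let $L^*$ be the load of minislots $\tau,\dots,1$ that attains $\Omega_\tau(y)$.

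Apply Lemma 3 to the actual future, with $y+x_\tau$ in place of $y$ and $L'=L^*-x_\tau$. Since $L^*(S)\le f(S)+\min\{D_\tau,\phi_\tau(S)\}$,

$$\Omega_{\tau-1}(y+x_\tau)-\Omega_\tau(y)\le\int_0^\Lambda\big[\min\{D_\tau,\phi_\tau(S_t)\}-x_\tau(S_t)\big]\,dt.\tag{9}$$

The integrand is always at most 1.

If the future is typical, each $S_t$ is a candidate. By construction of the list, either $S_t^\circ$ is an initial segment of it, or $S_t$ contains an initial segment of width at least $d-\gamma_\tau$. In the first case the integrand is zero. In the second it is at most $(D_\tau-(d-\gamma_\tau)^+)^+$, whose mean is at most $\gamma_\tau^2/(2\kappa)$. The left side of (9) therefore has expectation at most

$$\Lambda\Big(\frac{\gamma_\tau^2}{2\kappa}+\frac{2\cdot3^n}{M^2}\Big).$$

*3) Summation.* The left sides of (9) telescope over $\tau=M,\dots,\tau_0+1$. The last $\tau_0$ demands are independent of the load placed before them. By Lemma 1 and Cauchy–Schwarz, they add at most $\Lambda\sqrt{n\tau_0}/2$ to the expected cost. Since $\gamma_\tau\le4n\epsilon_\tau$, the value $V$ of our scheduler satisfies

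$$M(V^*-V)\le C\Lambda\big(1+\|\epsilon\|^2+\sqrt{\tau_0}\big).\tag{10}$$

For Profile A, $\|\epsilon\|^2\le18\Gamma^2\ell\sum_{j\le M}1/j\le C\ell^2$ and $\tau_0\le C\ell$. The profile has at most $\log_2M+1$ constant pieces, and the truncation in (1) adds at most two. This proves (a).

For Profile B, $\|\epsilon\|^2\le8K^2\Gamma^2\ell q$ and $\sqrt{\tau_0}\le2q$. So (10) gives the bound in (b), and it remains to count steps.

Each user $u\ne1$ has at most one minislot with $0<\theta_j(u)<\epsilon_j$. Transfer its width in that minislot to user 1, together with the load that the original scheduler would place on it. The resulting scheduler is causal and has $K$ steps. The function $(a,z)\mapsto a(1-h_u(z/a))$ is $(1+\Lambda)$-Lipschitz in the $\ell_1$ norm on $\{0\le z\le a\}$, so the transfers reduce $MV$ by at most $C\Lambda$. This proves (b) for $K\ge2$. The case $K=1$ follows from Theorem 1.

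*4) The capacity region.* Fix $r\in\mathcal C^*$ and $v\in[0,1]^n$. Apply (a) in each state, with weights equal to $v_u$ times the peak rates. This gives

$$\inf_{r'\in\mathcal C}\langle v,r-r'\rangle\le C\Lambda\log^2M/M.$$

The region $\mathcal C$ is bounded and convex. By the minimax theorem, the same bound holds for

$$\inf_{r'\in\mathcal C}\max_{v\in[0,1]^n}\langle v,r-r'\rangle=\inf_{r'\in\mathcal C}\sum_u(r_u-r_u')^+.$$

Corollary 1 follows. ∎

### F. Proof of Theorem 3

Here all constants are positive and depend only on the demand law, and $M$ is sufficiently large. Let $p=\mathbb P(D>0)$ and $\sigma^2=\operatorname{Var}D$. Then $0<\rho<p$ and $\sigma>0$. Put

$$H=\sum_j\psi_j^2,\qquad\Psi(\tau)=\sum_{j\le\tau}\psi_j.$$

*1) The clairvoyant cost.* Given the demands, the feasible values of $L(2)$ form the interval $[Z_-,Z_+]$, where

$$Z_-=\sum_j(D_j-1+\psi_j)^+,\qquad Z_+=\sum_j\min\{D_j,\psi_j\}.$$

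Let $W=pB-Z_+$. Then $\mathbb EW=\sum_j\int_0^{\psi_j}\mathbb P(0<D\le z)\,dz$, and Assumption 1 gives

$$\frac{\kappa d}2H\le\mathbb EW\le\frac H{2\kappa},\qquad\operatorname{Var}W\le H,\qquad\mathbb EZ_-\le\frac H{2\kappa}.\tag{11}$$

The smallest feasible value of $\chi(e)$ is

$$\chi^*=(1-w)\big(X-(p-\rho)B+W\big)^++w\big(-X-\rho B+Z_-\big)^+.\tag{12}$$

Dropping $W$ and $Z_-$ gives the reference cost

$$J_0(B)=(1-w)(1-\rho)B+(1-w)\,\mathbb E(X-(p-\rho)B)^++w\,\mathbb E(-X-\rho B)^+.$$

Let $J_0^*$ be its minimum over $B\ge0$, and let $\xi\sim N(0,\sigma^2)$. The central limit theorem, with bounded second moments, gives $X/\sqrt M\to\xi$ in the Wasserstein-1 distance. Hence $J_0(b\sqrt M)/\sqrt M$ converges, uniformly in $b\ge0$, to

$$\bar J(b)=(1-w)(1-\rho)b+(1-w)\,\mathbb E(\xi-(p-\rho)b)^++w\,\mathbb E(\xi-\rho b)^+.$$

This function is continuous and tends to infinity. Since $1-w=w\rho/2$, we have $\bar J'(0)=-(1-w)(p+\rho)/2<0$. So there are constants $b_1<b_2$ and $\eta_0$ such that

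$$J_0(B)\le J_0^*+\eta_0\sqrt M\quad\Longrightarrow\quad b_1\sqrt M\le B\le b_2\sqrt M.\tag{13}$$

Let $J^*=(1-\rho)M-MV^*$ be the optimal clairvoyant value of (5). Frequency slices at a minimizer of $J_0$ have $H\le b_2^2$. By (11) and (12),

$$J^*\le J_0^*+C\le C'\sqrt M.\tag{14}$$

*2) Concentrating the buffer is costly.* Fix any causal scheduler and put $\Delta=1+J-J^*\ge1$. We may assume $\Delta\le\eta\sqrt M$ for a small constant $\eta<\eta_0/2$, since otherwise all the lower bounds below are immediate. Then (5) and (14) give $H\le B\le C\sqrt M$.

Because $\mathbb EW\ge0$, for every real $z$,

$$(z+W)^+\ge z^++\mathbf 1\{z>0\}\,\mathbb EW-|W-\mathbb EW|.$$

Using this in (12), together with (11), gives

$$J\ge J_0(B)+cH\,\mathbb P\big(X>(p-\rho)B\big)-\sqrt H.\tag{15}$$

Since $\sqrt H=O(M^{1/4})$, (13)–(15) show that $b_1\sqrt M\le B\le b_2\sqrt M$. The probability in (15) is then bounded below by a constant. Applying (14) and (15) once more, we get $cH-\sqrt H\le C+\Delta$. Hence

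$$H\le C_1\Delta.\tag{16}$$

*3) A small remaining buffer is costly.* Put $\zeta=\frac1{10}\min\{\rho,p-\rho\}b_1\sqrt M$. Fix $\tau\le M/2$ and suppose that $\Psi(\tau)\le z\le\zeta/2$. One prime will denote the contribution of minislots $j>\tau$, and two primes that of minislots $j\le\tau$. We claim that

$$\Delta\ge cz\min_{\pm}\mathbb P\big(\pm X''\in[2z,3z]\big).\tag{17}$$

Consider the event

$$\mathcal E=\{|X'|\le\zeta,\ \ Z_-'\le\zeta,\ \ Z_+'\ge pB-2\zeta\},$$

which is determined before minislot $\tau$. By the central limit theorem, its first condition has probability bounded below, uniformly in $\tau\le M/2$. Since $Z_+''\le z$, the other conditions can fail only if $Z_->\zeta$ or $W>\zeta$. By (11), (16) and Markov's inequality, this has probability at most $C\eta$. For small enough $\eta$, therefore, $\mathbb P(\mathcal E)\ge c$.

On $\mathcal E\cap\{|X''|\le3z\}$ we have $|X|\le3\zeta$, and so

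$$Z_-\le2\zeta\le X+\rho B\le pB-2\zeta\le Z_+.$$

Thus $\chi^*=0$ on this event.

For the causal scheduler, $e=e'+X''-L''(2)$, where $e'=X'+\rho B-L'(2)$ and $0\le L''(2)\le z$. By causality, $X''$ is independent of the pair $(e',\mathbf 1_{\mathcal E})$. If $|X''|\in[2z,3z]$ and $e'X''\ge0$, then $|e|\ge z$, so $\chi(e)\ge(1-w)z$.

Finally, $\chi(e)\ge\chi^*$ always. Also $\Delta\ge\mathbb E[\chi(e)-\chi^*]$, because the clairvoyant scheduler may use the same slicing. This proves (17).

We apply (17) twice. First take $z=\sqrt\tau$. For large $\tau$ the probabilities in (17) are bounded below. So there are constants $C_2\ge1$ and $c_2$ such that

$$\Psi(\tau)>\sqrt\tau\qquad\text{whenever }C_2\Delta\le\sqrt\tau\le c_2\sqrt M.\tag{18}$$

Next take $z=\frac\sigma{10}\sqrt{\tau\ell}$, where $\ell=\log M$ and $\frac12M^{1/2}\le\tau\le M^{3/4}$. The Gaussian approximations to the probabilities in (17) are at least $cM^{-9/200}$. By the Berry–Esseen theorem, their errors are $O(M^{-1/4})$. So $\Psi(\tau)\le z$ would force $\Delta\ge cM^{1/4-9/200}>M^{1/5}$. Interpolating $\Psi$ linearly, we conclude that if $\Delta\le M^{1/5}$, then

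$$\Psi(t)\ge c\sqrt{t\ell}\qquad\text{for all real }t\in[M^{1/2},M^{3/4}].\tag{19}$$

*4) Parts (a) and (c).* Suppose that $\psi$ takes at most $K$ values. This holds for every two-user slicing with $K$ steps, and for every slicing if $K=M$. We show that

$$\Delta\ge c\,\ell K\sinh\frac\ell{8K}.\tag{20}$$

The right side is largest at $K=1$, where it is $O(\ell M^{1/8})$. We may therefore assume $\Delta\le M^{1/5}$, so that (19) holds.

Rearrange $\psi$ in nonincreasing order. This preserves $H$ and can only increase $\Psi$. The function $\Psi$ is now concave, with at most $K$ affine pieces.

Let $[s,\nu s]$ be the part of one piece lying in $[M^{1/2},M^{3/4}]$. On it, $\Psi(t)=\mu_0+\mu_1t$ with $\mu_0,\mu_1\ge0$. Hence

$$\int_s^{\nu s}\frac{\Psi(t)^2}{t^2}\,dt\ge\frac{\nu-1}{\nu s}\big(\mu_0^2+\mu_1^2\nu s^2\big)\ge\frac{\nu-1}{2\nu s}\Psi(s\sqrt\nu)^2\ge c\,\ell\sinh\frac{\log\nu}2,$$

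by (19). Over all pieces, the numbers $\log\nu$ sum to $\ell/4$. Hardy's inequality states that $\int_0^M(\Psi(t)/t)^2dt\le4\int_0^M\Psi'(t)^2dt=4H$. Together with the convexity of $\sinh$ on $[0,\infty)$ and (16), this proves (20).

Since $\sinh t\ge t$, inequality (20) gives $\Delta\ge c\ell^2$. In particular $\Delta\ge2$, so

$$M(V^*-V)=\Delta-1\ge\Delta/2.$$

This proves (a). Since $\sinh(t)/t\to\infty$, a bound $\Delta=O(\ell^2)$ in (20) forces $\ell/K=O(1)$. This proves (c).

*5) Parts (b) and (d).* Return to the original order of $\psi$. Let $C_2\Delta\le s\le c_2\sqrt M/2$ and $\tau=\lceil s^2\rceil\le2s^2$. By (18), $\Psi(\tau)>s$.

Widths at most $1/(4s)$ contribute at most $s/2$ to $\Psi(\tau)$. By (16), widths above $2C_1\Delta/s$ also contribute at most $s/2$. So some width lies in

$$\Big(\frac1{4s},\ \frac{2C_1\Delta}s\Big].\tag{21}$$

Put $\nu=\max\{C_2,8C_1\}\Delta$ and $c_3=\min\{1,c_2/2,1/(4b_2)\}$. Suppose that $\nu^K\le c_3\sqrt M$. Then (21) applies to $s=\nu,\nu^2,\dots,\nu^K$, and these $K$ intervals are disjoint. We obtain $K$ distinct widths, all greater than

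$$\frac1{4\nu^K}\ge\frac{b_2}{\sqrt M}\ge\frac BM.$$

Some further width is at most the average $B/M$, so $\psi$ takes at least $K+1$ values. A slicing with $K$ steps must therefore have $\nu^K>c_3\sqrt M$, and so $\nu>c_3M^{1/(2K)}$. This proves (b), with a constant independent of $K$.

For time slices, $H=B\ge b_1\sqrt M$. Then (16) gives $\Delta\ge c\sqrt M$, which proves (d). ∎
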